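# Weights in the distance: exact limits of matching for population causal effects in complex surveys

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching is widely used to estimate causal effects from survey data. Current methods form the matches first and apply the survey weights afterwards, and they disagree about how to apply them. We determine which uses of the weights give double robustness with a fixed number $M$ of matches.

Suppose that controls are ranked by $\|D_j-D_i\|^d/h(W_j)$, where $D$ is a $d$-dimensional score, $W$ is the survey weight, and $h\equiv1$ gives ordinary matching. Under retrospective sampling with outcomes in $[-1,1]$, the smallest worst-case asymptotic error attainable from the matched sample is exactly

$$
\left(\frac{\sqrt{\kappa_h}-1}{\sqrt{\kappa_h}+1}\right)^{M},
\qquad
\kappa_h=\frac{\max_w w/h(w)}{\min_w w/h(w)} .
$$

The lower bound holds even when the propensity score is known. Thus no reweighting of ordinary matches is doubly robust, and the error vanishes only when $h$ is proportional to the weight.

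Under prospective sampling, a coefficient rule for ordinary matches is doubly robust if and only if an associated matrix has the survey weights as both its row sums and its column sums. Such a rule exists exactly when $M\ge2$. A nonnegative one exists exactly when $M$ is at least the ratio of the largest weight to the smallest. For given scores, we also prove asymptotic normality of a weighted-distance estimator, with a variance bound that does not involve this ratio.

## 1 Introduction

Matching estimates a causal effect by comparing each treated individual with a few similar controls [1]. Double score matching measures similarity through a propensity score and a prognostic score. Under simple random sampling it is consistent when either score is correct [2,3]. Many observational studies use national surveys instead, and the analyst must then decide where the survey weights belong.

Earlier work gives conflicting advice. DuGoff et al. [4] entered the weights in the propensity model and in the outcome analysis. Austin et al. [5] found by simulation that matched controls should keep their own, or *natural*, weights. Lenis et al. [6] argued that they should *inherit* the weight of the treated unit. Zeng et al. [7] proposed weighted double score matching (WDSM), which divides the treated unit's weight among its controls in proportion to their own weights. In all these methods, the distance between two given scores ignores the weights.

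Zeng et al. give the most complete theory so far and describe WDSM as doubly robust. Their theorems assume, however, that outcome residuals have mean zero given the scores *and the survey weight* (their Assumption A1). A correct propensity model does not imply this, and Section 3.2 shows that WDSM can be inconsistent without it. Their Web Appendix A.9 gives a different estimator that is consistent without that assumption, using kernel regressions fitted to all controls. These results leave open whether any weighting of the matched sets is doubly robust, and how much error is unavoidable if none is.

We answer both questions. First, under retrospective sampling we find the exact minimax error of every unit-free matching distance, allowing an arbitrary analysis of the matched sample. Exactly one distance has zero error. Second, under prospective sampling we characterize all doubly robust coefficient rules for ordinary matches. Natural and inherited weights each satisfy one of the two required conditions, which helps explain the earlier disagreement. Third, we establish root-$n$ inference for the weighted distance.

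Several ingredients are known.

- Choosing donors with probability proportional to their weights within large cells is the weighted hot deck [8].
- Dividing Poisson arrival times by weights selects a size-biased mark. This fact underlies weighted reservoir sampling [9], cell association in wireless networks [10], and the Poisson functional representation [11].
- Lower bounds by moment matching and polynomial approximation are standard in functional estimation [12,13]. Ma et al. [14] use Chebyshev polynomials for off-policy evaluation, and Cardoso et al. [15] reduce the related bias of self-normalized importance sampling.
- The approximation problem that we need was solved by Chebyshev [16].

Our contribution is the exact solution of the survey matching problem and the two characterizations.

Section 2 gives the notation and assumptions. Section 3 presents the results for the effect on the treated, and Section 4 extends them to the population average effect. Section 5 concludes. Proofs are in the Appendix.

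## 2 Notation and Assumptions

### 2.1 Population, sample and estimand

Let $P$ be the population law of the covariates $X$, the treatment $Z\in\{0,1\}$ and the potential outcomes $Y(0),Y(1)$. Write $Y=Y(Z)$, $e(X)=P(Z=1\mid X)$ and $\mu_0(X)=E\{Y(0)\mid X\}$.

Given these variables, a unit is sampled with probability $1/W$, where $W=w_Z(X)$. As in [7], the $n$ observed units are independent draws from the sample law $dP_s\propto dP/W$. We write $E_s$ for expectation under $P_s$, and $n_1,n_0$ for the numbers of treated and control units. The general design is called *retrospective*. It is *prospective* if $w_0=w_1$. The analyst sees each unit's realized weight, as in a public-use file.

Matching uses a score $D=D(X)\in\mathbb R^d$. Propensity score matching has $d=1$, and double score matching has $d=2$. Fix $1<a<b<\infty$.

**Assumption 1.**

(a) $\{Y(0),Y(1)\}\perp Z\mid X$, and $e(X)$ is bounded away from 0 and 1.

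(b) $|Y(z)|\le1$ and $a\le w_z(X)\le b$ for $z=0,1$. The score $D$ is bounded and has a Lebesgue density.

(c) Either $e(X)$ is a function of $D$ (the *propensity branch*), or $\mu_0(X)$ is a function of $D$ (the *prognostic branch*).

Let $m(D)=E(Y\mid D,Z=0)$. In the propensity branch $X\perp Z\mid D$, and in the prognostic branch $m(D)=\mu_0(X)$. In both, the population average treatment effect on the treated satisfies

$$
\tau=E\{Y(1)-Y(0)\mid Z=1\}=E\{Y-m(D)\mid Z=1\}. \tag{1}
$$

An estimator is *doubly robust* for a class of designs if it is consistent whenever Assumption 1 holds with a design in that class.

Scores are treated as given unless stated otherwise. By *fitted scores* we mean scores satisfying the next condition.

**Assumption 2.** We have $d\ge2$ and
$$\max_i\|\widehat D_i-D_i-n^{-1/2}\dot D_i\widehat u\|=o_p(n^{-1/2}),$$
where $\dot D_i$ is a bounded matrix-valued function of $X_i$ and $\widehat u=O_p(1)$.

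This holds for regular logistic and least-squares fits on the same sample, with bounded covariates and empirical standardization [7, Web Appendix A.9.3].

### 2.2 Matching distances and estimators

Let $h:[a,b]\to(0,\infty)$ be continuous. Each treated unit $i$ is matched, with replacement, to the $M$ controls $J(i)=(j_1,\dots,j_M)$ that have the smallest values of

$$
\frac{\|D_j-D_i\|^d}{h(W_j)} , \tag{2}
$$

listed in increasing order. Ties are broken by index.

This family contains every pairwise distance whose ranking does not depend on the units of the score. Indeed, let $\delta(r,w)$ be continuous and strictly increasing from 0 to $\infty$ in the score distance $r$. Suppose its ordering is unchanged when all $r$ are multiplied by a constant. Define $g(w)$ by $\delta\{g(w),w\}=\delta(1,a)$. Then $\delta(r,w)=\delta\{r/g(w),a\}$, which ranks controls by (2) with $h=g^d$.

Write $O=(D,W,Y)$ for a unit's record and $\mathbf O_i=(O_i,O_{j_1},\dots,O_{j_M})$ for a matched set. The *matched sample* is the collection of all $\mathbf O_i$. A *matched-set estimator* has the form

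$$
\widehat\tau=\Phi\Big\{n_1^{-1}\sum_{i:Z_i=1}\varphi(\mathbf O_i)\Big\}, \tag{3}
$$

where $\varphi$ is a continuous map into some $\mathbb R^k$ and $\Phi:\mathbb R^k\to\mathbb R$ is continuous. This covers natural and inherited weights, WDSM, Hájek normalizations, and weighted regressions on the matched records whose Gram matrices are uniformly nonsingular.

A *coefficient rule* is the special case

$$
\widehat\tau_c=
\frac{\sum_{i:Z_i=1}\big\{W_iY_i-\sum_{j\in J(i)}c(W_i,W_j;W_{J(i)\setminus j})\,Y_j\big\}}{\sum_{i:Z_i=1}W_i}, \tag{4}
$$

where $c$ is continuous and symmetric in its last $M-1$ arguments.

### 2.3 The limiting matched set

Let $F_x$ be the sample law of $(W,Y)$ given $D=x$ and $Z=0$. Define the tilted law

$$
G_x(dw,dy)=\frac{h(w)\,F_x(dw,dy)}{\int h\,dF_x}.
$$

Define a random matched set $\mathbf O^*$ as follows. Draw a treated record from $P_s(\cdot\mid Z=1)$. Give it $M$ controls with the same score $D$, whose weights and outcomes are independent draws from $G_D$.

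**Lemma 1.** Suppose Assumption 1 holds.

(i) For fixed $n_1$, the matched sets converge jointly in distribution to independent copies of $\mathbf O^*$ as $n_0\to\infty$.

(ii) For continuous $\varphi$, $\;n_1^{-1}\sum_i\varphi(\mathbf O_i)\to_p E\varphi(\mathbf O^*)$ as $n\to\infty$. This also holds with fitted scores.

In particular, the mean matching distance tends to zero. The usual bias correction by regression on the score, with a fitted function whose Lipschitz constant is $O_p(1)$, therefore does not change the probability limit of WDSM.

## 3 Where the Weights Must Enter

### 3.1 Retrospective sampling

Define

$$
\kappa_h=\frac{\max_{a\le w\le b}w/h(w)}{\min_{a\le w\le b}w/h(w)},
\qquad
q_h=\frac{\sqrt{\kappa_h}-1}{\sqrt{\kappa_h}+1}.
$$

The ratio $\kappa_h$ measures the variation in the weights that the distance has not absorbed. Suprema over $P$ below range over all populations, scores and designs satisfying Assumption 1.

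**Theorem 1 (Exact minimax error of a matching distance).** Fix $d\ge1$, $M\ge1$ and $h$.

(i) *Matched-set estimators.* As $n\to\infty$,

$$
\min_{\widehat\tau\text{ of the form (3)}}\ \sup_P\ \big|\operatorname{plim}\widehat\tau-\tau\big|=q_h^M . \tag{5}
$$

The minimum is attained by an estimator
$$\frac{\sum_{i:Z_i=1}W_i(Y_i-T_i)}{\sum_{i:Z_i=1}W_i},$$
where $T_i$ is an explicit continuous function of the weights and outcomes of the matched controls.

(ii) *All estimators.* Let $\widehat\tau$ range over all measurable functions of the matched sample and of $(n_0,n_1)$. There is a constant $C=C(a,b,h,M)$ such that, for every $n_1$,

$$
q_h^M\ \le\ \inf_{\widehat\tau}\ \sup_P\ \limsup_{n_0\to\infty}E_s|\widehat\tau-\tau|\ \le\ q_h^M+Cn_1^{-1/2}. \tag{6}
$$

Both lower bounds hold even if it is known that $e(X)=e_*(D)$, for any prescribed continuous $e_*:[0,1]^d\to(0,1)$.

Part (i) says that when $q_h>0$, every estimator of the form (3) is inconsistent for some fixed population. Part (ii) shows that the obstacle is a loss of information. With an unlimited supply of controls, no analysis of the matched sample has a smaller worst-case error, even if it uses the true propensity score and the observed matching distances.

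**Corollary 1 (Uniqueness).** Under retrospective sampling, a doubly robust matched-set estimator exists if and only if $h(w)$ is proportional to $w$. For that distance, the only doubly robust coefficient rule is $c=W_i/M$. That is, rank controls by $\|D_j-D_i\|^d/W_j$ and use

$$
\widehat\tau_w=\frac{\sum_{i:Z_i=1}W_i\big(Y_i-M^{-1}\sum_{j\in J(i)}Y_j\big)}{\sum_{i:Z_i=1}W_i}. \tag{7}
$$

This estimator is doubly robust for every $M\ge1$. It remains so with fitted scores, and when the inclusion probability $1/W$ depends on the outcomes or on unreleased design variables.

For ordinary matching $\kappa_h=b/a$, and Table 1 gives the resulting errors. When $b/a$ is large, a worst-case error of $\eta$ requires about $\tfrac12\sqrt{b/a}\,\log(1/\eta)$ matches.

**Table 1.** Smallest worst-case error after ordinary matching, for outcomes in $[-1,1]$. For outcomes in $[0,1]$, halve each entry.

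| $b/a$ | $M=1$ | $M=3$ | $M=5$ | $M=10$ |
|---|---|---|---|---|
| 4 | 0.333 | 0.037 | 0.004 | <0.001 |
| 25 | 0.667 | 0.296 | 0.132 | 0.017 |
| 100 | 0.818 | 0.548 | 0.367 | 0.134 |

**Remark 1.** The lower bounds use a constant treated weight, whose value is arbitrary. Letting $h$ depend on the treated unit's weight therefore does not help. Zero error forces $h(W_i,W_j)=h_1(W_i)W_j$, which gives the same matches as (7).

**Remark 2.** For $h\equiv1$, the lower bound in (5) extends to every algorithm that assigns $M$ distinct controls to each treated unit using only scores and treatments. We require only that, for the populations constructed in the proof, the mean matching distance is $o_p(1)$ and the largest number of uses of a control is $o_p(n)$.

### 3.2 Prospective sampling

In a prospective design with a correct propensity score, the treated unit's weight has the same conditional law as the weights of its ordinary matches. This symmetry can make reweighting sufficient.

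For a coefficient rule and a vector $x=(x_0,\dots,x_M)\in[a,b]^{M+1}$, define

$$
c_{ij}(x)=c\big(x_i,x_j;(x_k)_{k\ne i,j}\big)\quad(i\ne j),\qquad c_{ii}(x)=0 .
$$

Row $i$ contains the coefficients that would be used if the unit with weight $x_i$ were the treated one.

**Theorem 2 (Characterization of doubly robust coefficients).** Consider prospective designs and ordinary matching, $h\equiv1$.

(i) The estimator $\widehat\tau_c$ is consistent throughout the prognostic branch if and only if $\sum_jc_{ij}(x)=x_i$ for all $x$ and $i$.

(ii) It is consistent throughout the propensity branch if and only if $\sum_ic_{ij}(x)=x_j$ for all $x$ and $j$.

(iii) A doubly robust coefficient rule exists if and only if $M\ge2$. One such rule is

$$
c=\frac{W_i}{M}+\frac{W_j-\overline W_{J(i)}}{M-1},
\qquad
\overline W_{J(i)}=\frac1M\sum_{k\in J(i)}W_k . \tag{8}
$$

(iv) A doubly robust rule with nonnegative coefficients exists if and only if $M\ge b/a$.

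The sufficiency statements also hold with fitted scores.

Rule (8) uses inherited weights and adds the within-set sample covariance of weights and outcomes. It resembles the Hartley–Ross correction for ratio estimators [17]. Table 2 applies the two conditions to existing proposals.

**Table 2.** Consistency of coefficient rules (4) after ordinary matching in prospective designs.

| Rule | Coefficient of $Y_j$ | Prognostic branch | Propensity branch |
|---|---|---|---|
| Natural weights [5] | $W_j/M$ | No | Yes |
| Inherited weights [6] | $W_i/M$ | Yes | No |
| WDSM [7] | $W_iW_j/\sum_{k\in J(i)}W_k$ | Yes | No |
| Covariance rule | Equation (8) | Yes | Yes |

**Example (Inconsistency of WDSM).** Let $X=(V,U)$, where $V$ is uniform on $[0,1]^2$ and $U$ is independent of $V$ and Bernoulli with mean $b/(a+b)$. Sample prospectively, with weight $b$ if $U=1$ and weight $a$ otherwise. Let $e(X)=\operatorname{expit}(V_1)$. Let $Y(0)=Y(1)$ be binary with conditional mean $(V_2+U)/2$, so that $\tau=0$.

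Fit a logistic propensity model and a linear prognostic model on $V$. The first is correct, and the second omits $U$. The limiting double score is an invertible function of $V$. In the sample, $U$ is Bernoulli$(1/2)$ and independent of $(V,Z)$. By Lemma 1, WDSM converges to

$$
\frac12\left[\frac b{a+b}-E\left\{\frac{bK}{bK+a(M-K)}\right\}\right],
\qquad K\sim\operatorname{Binomial}(M,1/2),
$$

with or without its quadratic bias correction. By strict concavity, this limit is positive for every $M$. When $b/a=4$, a null effect is estimated as 15 percentage points for $M=1$ and 2.4 points for $M=5$. Assumption A1 of [7] fails here, so the example does not contradict the formal theorems of that paper.

### 3.3 Asymptotic normality

We now consider inference for (7) with given scores.

**Assumption 3.** We have $d\in\{1,2\}$, and the following hold.

(a) The score has a bounded density on a compact convex set $\mathcal D$ with nonempty interior.

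(b) For some probability measure $\nu$,
$$P_s(Z=0,\,D\in dx,\,W\in dw)=p(x,w)\,dx\,\nu(dw),$$
and $\int p(x,w)\,\nu(dw)$ is bounded away from zero on $\mathcal D$.

(c) Both $p(x,w)$ and $\tilde p(x,w)=p(x,w)E_s(Y\mid D=x,W=w,Z=0)$ are bounded and Lipschitz in $x\in\mathcal D$, uniformly in $w$.

(d) $E_s\{Z\operatorname{Var}_s(Y\mid D,W,Z)\}>0$.

The outcome may depend on the weight given the score, so no residual-centering condition is imposed.

The numerator in (2) is proportional to the volume of a ball. Near the boundary, part of that ball contains no controls. We therefore let $\widehat{\mathcal D}$ be the convex hull of the observed scores and rank controls by

$$
\operatorname{vol}\big\{B(D_i,\|D_j-D_i\|)\cap\widehat{\mathcal D}\big\}\big/W_j . \tag{9}
$$

Away from the boundary, this gives the same matches as in Corollary 1. Define the population quantities
$$\sigma^2(D)=\operatorname{Var}(Y\mid D,Z=0),\qquad o(D)=\frac{P(Z=1\mid D)}{P(Z=0\mid D)}.$$

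**Theorem 3 (Root-$n$ inference).** Under Assumptions 1 and 3, the estimator (7) with ranking (9) satisfies
$$\sqrt n(\widehat\tau_w-\tau)/s_n\Rightarrow N(0,1).$$
The constants $s_n$ are bounded away from zero, and

$$
\begin{aligned}
\{E_s(ZW)\}^2\limsup_n s_n^2\le{}&
E_s\big[ZW^2\{(Y-m(D)-\tau)^2+3\sigma^2(D)/M\}\big]\\
&+4E_s\big[(1-Z)W^2o(D)^2\{(Y-m(D))^2+\sigma^2(D)\}\big].
\end{aligned} \tag{10}
$$

No bias-correction regression is needed. The bound depends on the weights through second moments and contains no factor of $b/a$. For comparison, deleting the $\sigma^2$ terms and replacing 4 by 1 gives the corresponding expression for the augmented weighting estimator with $m$ and $o$ known.

Confidence intervals follow from the method of random groups. Split the sample into a fixed number $K\ge2$ of equal groups and compute the estimator in each. The $K$ estimates are independent and have the same normal approximation. The $t_{K-1}$ interval around their mean therefore has asymptotically exact coverage.

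## 4 Extension to the Population Average Treatment Effect

To estimate $E\{Y(1)-Y(0)\}$, match in both directions, possibly with a different score in each. Suppose Assumption 1 holds in each direction, with $\mu_1(X)=E\{Y(1)\mid X\}$ replacing $\mu_0(X)$ when $Y(1)$ is imputed. Consider

$$
\frac{\sum_iW_i(2Z_i-1)(Y_i-T_i)}{\sum_iW_i}. \tag{11}
$$

In each arm, the imputed value $T_i$ is a continuous function of $(D_i,W_i)$ and the records of the $M$ matches.

**Corollary 2.** Under retrospective sampling, the smallest worst-case asymptotic error among estimators (11) is $q_h^M$. Under prospective sampling, Theorem 2 holds unchanged when the same coefficient rule is used in both directions.

## 5 Discussion

With treatment-dependent sampling, each survey weight has a single role. The weight of a potential match belongs in the distance, the weight of the unit being matched belongs in the outer average, and the matched outcomes should be averaged equally. With prospective sampling, ordinary matches can be kept if the coefficients satisfy both conditions of Theorem 2.

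The lower bounds concern analyses of the scores, weights and outcomes of matched units. Other information can avoid them. Weighting estimators and the kernel-stabilized estimator of [7] use the unmatched controls. One can also use covariates that reveal the weight a treated unit would have had as a control. If $w_0(X)$ is known for treated units, one may match on $w_0(X)e(X)/\{1-e(X)\}$, which is proportional to the density of treated population covariates relative to sampled control covariates.

The constant $q_h^M$ is a worst case, and errors in a particular survey may be much smaller. The example shows that inconsistency also occurs in very simple populations.

Like the theory in [7], our results treat sampled units as independent, so they do not cover dependence within clusters. The consistency results allow fitted double scores, but Theorem 3 does not account for score estimation.

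## Appendix: Technical Details

Throughout, $v_d$ is the volume of the unit ball, and $C$ and $c_0$ are positive constants that may change from line to line.

### A.1 Proof of Lemma 1

Call $(W,Y)$ the mark of a control, and add $\dot D$ to the mark when scores are fitted. Marks lie in a compact set. Let $p$ be the score density of sampled controls.

Fix a countable, uniformly dense set of continuous functions $g$ of the mark, including $g=1$. Almost every $x$ is a Lebesgue point of all the functions $x'\mapsto p(x')\int g\,dF_{x'}$. By positivity, $p(x)>0$ for almost every treated score $x$. At such a point, $n_0$ times the law of $\big(n_0^{1/d}(D-x),\text{mark}\big)$ converges vaguely to $p(x)\,dy\otimes F_x$.

The rescaled controls therefore converge to a Poisson process with this intensity. Bounded rescaled windows around distinct points are eventually disjoint, so the limits at finitely many distinct points are independent.

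The map $(y,\text{mark})\mapsto(\|y\|^d/h(W),W,Y)$ is continuous and proper. The set $\{y:\|y\|^d\le s\,h(w)\}$ has volume $v_ds\,h(w)$. The image process is therefore Poisson with intensity

$$
v_d\,p(x)\Big(\int h\,dF_x\Big)\,ds\otimes G_x . \tag{12}
$$

Its first $M+1$ arrival times are distinct. Their marks are independent draws from $G_x$, independent of the arrival times. Integrating over the treated records proves (i).

For (ii), condition on the treatment indicators. Part (i) with one treated unit gives convergence of the mean of $\varphi(\mathbf O_i)$. With two treated units, it shows that the covariance of two summands tends to zero. The summands are bounded, so Chebyshev's inequality applies.

For fitted scores we use the finite-net argument of [7, Web Appendix A.2.7]. First fix $u$ and match on $D+n^{-1/2}\dot Du$. The rescaled position of control $j$ relative to unit $i$ is translated by
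$$n_0^{1/d}n^{-1/2}(\dot D_j-\dot D_i)u.$$
The scalar factor converges because $d\ge2$. A mark-dependent translation preserves $dy\otimes F_x$, so (12) and the law of large numbers are unchanged.

Next consider the first $M+1$ rescaled distances $\|y\|/h(W)^{1/d}$. Take a continuous function of them with values in $[0,1]$, equal to 1 when some consecutive gap is at most $\delta$ and to 0 when all gaps exceed $2\delta$. By the same argument, its average over treated units converges to a number $\gamma(\delta)$. This number does not depend on $u$, and it tends to zero with $\delta$.

Take a sufficiently fine finite net of $\{\|u\|\le L\}$. On $\{\|\widehat u\|\le L\}$, apart from an event of vanishing probability, replacing the fitted scores by those at the nearest net point changes every rescaled distance by less than $\delta/2$. The ordered matches then agree for all but a fraction $\gamma(\delta)+o_p(1)$ of treated units. Since $\varphi$ is bounded and uniformly continuous on the relevant compact set, letting $n\to\infty$, $\delta\downarrow0$ and $L\to\infty$ proves the claim. ∎

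### A.2 A polynomial approximation lemma

For $0<\alpha<\beta$ and $t\in[0,1]$, put

$$
\rho(t)=\alpha(1-t)+\beta t,\qquad
\psi(t)=\frac{\beta t-\alpha(1-t)}{\rho(t)},\qquad
q=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}.
$$

The next lemma is Chebyshev's classical approximation of a simple fraction [16], together with its dual form. We include a proof.

**Lemma 2.** There is a polynomial $Q$ of degree at most $M$ with $\max_{[0,1]}|\psi-Q|=q^M$. There are also points $t_l\in[0,1]$, probabilities $\pi_l>0$ and signs $\zeta_l\in\{-1,1\}$, for $l=0,\dots,M+1$, such that

$$
\sum_l\pi_l\zeta_lt_l^k=0\quad(0\le k\le M),
\qquad
\sum_l\pi_l\zeta_l\psi(t_l)=q^M. \tag{13}
$$

*Proof.* Write $t=(1+\cos\theta)/2$ and $z=e^{\mathrm i\theta}$ for $0\le\theta\le\pi$. Since $(\beta-\alpha)/(\beta+\alpha)=2q/(1+q^2)$,

$$
\psi(t)=\frac{2q+(1+q^2)\cos\theta}{1+q^2+2q\cos\theta}=\operatorname{Re}\frac{z+q}{1+qz}.
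$$

Let $Q(t)=\operatorname{Re}\{(z+q)\sum_{k<M}(-qz)^k\}$. This is a polynomial of degree at most $M$ in $\cos\theta$, and hence in $t$. Summing the geometric series gives

$$
\psi(t)-Q(t)=(-q)^M\operatorname{Re}\Big\{z^{M+1}\frac{1+q\bar z}{1+qz}\Big\}.
$$

The expression in braces has modulus one, and its argument moves continuously from $0$ to $(M+1)\pi$. Hence $|\psi-Q|\le q^M$, and $\psi-Q$ takes the values $\pm q^M$ alternately at $M+2$ ordered points $t_l$. Let $\zeta_l$ be these signs.

The divided-difference coefficients $\prod_{k\ne l}(t_l-t_k)^{-1}$ alternate in sign and annihilate polynomials of degree at most $M$. Taking $\pi_l$ proportional to their absolute values gives the first part of (13). The second follows by replacing $\psi$ with $\psi-Q$. ∎

### A.3 Proof of Theorem 1

Let $r(w)=w/h(w)$. Let $\alpha$ and $\beta$ be its minimum and maximum, attained at $w^0$ and $w^1$. The population law of $(W,Y)$ given $D=x$ and $Z=0$ is proportional to $w\,F_x$, and hence to $r(w)\,G_x$. Therefore

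$$
m(x)=\frac{E_{G_x}\{r(W)Y\}}{E_{G_x}\,r(W)}. \tag{14}
$$

**Step 1: upper bounds.** If $\alpha=\beta$, let $T$ be the mean of the matched outcomes. Its expectation under $G_x^{\otimes M}$ is $m(x)$.

Otherwise, put $u=\{r(W)-\alpha\}/(\beta-\alpha)\in[0,1]$ and $t=E_{G_x}u$. Then (14) becomes

$$
m(x)=\frac{\beta E_{G_x}(uY)+\alpha E_{G_x}\{(1-u)Y\}}{\rho(t)}.
$$

Let $L$ be the affine function with $L(1)=Q(1)-1$ and $L(0)=-Q(0)-1$. Since $\psi(1)=1$ and $\psi(0)=-1$, we have $|L|\le q^M$ on $[0,1]$. Define

$$
A_1(t)=\frac{1+L(t)+Q(t)}{2t},\qquad A_0(t)=\frac{1+L(t)-Q(t)}{2(1-t)}.
$$

Each numerator vanishes at the zero of its denominator, so both are polynomials of degree at most $M-1$.

Let $(u_k,Y_k)$ belong to the $k$th matched control. Form $\widehat A_0$ and $\widehat A_1$ by replacing each power $t^k$ with $u_2\cdots u_{k+1}$. Set

$$
T=Y_1\{u_1\widehat A_1+(1-u_1)\widehat A_0\}.
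$$

Under $G_x^{\otimes M}$, independence and $|Y|\le1$ give

$$
\begin{aligned}
|ET-m(x)|
&\le\Big|tA_1(t)-\frac{\beta t}{\rho(t)}\Big|+\Big|(1-t)A_0(t)-\frac{\alpha(1-t)}{\rho(t)}\Big|\\
&=\max\{|L(t)|,\ |Q(t)-\psi(t)|\}\le q^M .
\end{aligned}
$$

The equality uses $|y|+|y'|=\max(|y+y'|,|y-y'|)$.

By Lemma 1(ii) and (1), the estimator based on $T$ has a limit $\tau_T$ with $|\tau_T-\tau|\le q_h^M$. For independent copies of $\mathbf O^*$, its distance from $\tau_T$ is at most
$$\Big|\sum_iW_i(Y_i-T_i-\tau_T)\Big|\Big/(an_1).$$
The summands are bounded, independent and centered. Lemma 1(i) now gives the upper bound in (6).

**Step 2: a least favorable family.** We may assume $\alpha<\beta$. Partition the circle $\mathbb R/\mathbb Z$ into arcs $I_l$ of lengths $\bar\rho\,\pi_l/\rho(t_l)$, where $\bar\rho$ is chosen so that the lengths sum to one.

Fix an integer $N$ and shifts $\omega\in[0,1)^N$. Divide $[0,1]^d$ into $N$ equal strips along the first coordinate $x^{(1)}$. A point $x$ in strip $s$ has *type* $l$ if $Nx^{(1)}+\omega_s\in I_l$ modulo 1. For such a point, write $t(x)=t_l$ and $\zeta(x)=\zeta_l$.

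For $\epsilon\in\{-1,1\}$, define a population with $X=(V,U)$ and $D=V$ as follows.

- The density of $V$ is proportional to $\rho\{t(x)\}/e_*(x)$.
- Given $V=x$, the variable $U$ is Bernoulli with mean $\beta t(x)/\rho\{t(x)\}$.
- The propensity score is $e_*(V)$.
- The outcomes are $Y(1)=0$ and $Y(0)=\epsilon\,\zeta(V)(2U-1)$.
- Treated units have a constant weight in $[a,b]$, and a control has weight $w^U$.

Assumption 1 holds in the propensity branch. Treated scores have density $\rho\{t(x)\}/\bar\rho$, so a treated unit has type $l$ with probability $\pi_l$. Also $E(2U-1\mid V=x)=\psi\{t(x)\}$. By (13),

$$
\tau=-\epsilon\,q^M. \tag{15}
$$

Among sampled controls, $(V,U)$ has density

$$
\gamma_{N,\omega}\,\frac{1-e_*(x)}{e_*(x)}\,\frac{t(x)^u\{1-t(x)\}^{1-u}}{h(w^u)},\qquad u\in\{0,1\}. \tag{16}
$$

Thus $U$ is Bernoulli with mean $t(x)$ under $G_x$. Type $l$ occupies a fraction $|I_l|$ of every strip, and $e_*$ is uniformly continuous. Hence the normalizing constant $\gamma_{N,\omega}$ converges to some $\gamma_\infty>0$ as $N\to\infty$, uniformly in $\omega$.

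**Step 3: the lower bound in (i).** Consider a matched set with common score $x$, independent Bernoulli$(t)$ variables $U_1,\dots,U_M$, control weights $w^{U_k}$ and control outcomes $\zeta(2U_k-1)$. Let $\bar\varphi(x,\zeta,t)$ be the expectation of $\varphi$ for this set. It is continuous in $x$ and is a polynomial of degree at most $M$ in $t$.

Take $\omega=0$. As $N\to\infty$,

$$
E\varphi(\mathbf O^*)\longrightarrow\sum_l\pi_l\int_{[0,1]^d}\bar\varphi(x,\epsilon\zeta_l,t_l)\,dx .
$$

The difference between the limits for $\epsilon=1$ and $\epsilon=-1$ is

$$
\sum_l\pi_l\zeta_l\int\{\bar\varphi(x,1,t_l)-\bar\varphi(x,-1,t_l)\}\,dx,
$$

which is zero by (13). By Lemma 1(ii) and the continuity of $\Phi$, the two probability limits of $\widehat\tau$ approach the same number as $N\to\infty$. The two targets in (15) differ by $2q^M$, which proves the lower bound.

For Remark 2, condition on all scores and treatments. The marks are then independent, so the conditional variance of the average in (3) is at most $C/n_1$ times the largest reuse count. The conditional law of the marks is constant on each of finitely many slabs. Since the mean matching distance vanishes, the conditional mean converges to $E\varphi(\mathbf O^*)$. The argument above then applies.

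**Step 4: the lower bound in (ii).** Fix $n_1,N,\omega$ and $\epsilon$. Condition on the treated scores $x_1,\dots,x_{n_1}$. Almost surely they are distinct and interior to their type regions.

Recode the position of the $k$th match of unit $i$ as

$$
y_{ik}=n_0^{1/d}(V_{ik}-x_i)\big/h(w^{U_{ik}})^{1/d}.
$$

Because $w^0\ne w^1$, this recoding is invertible, and it does not depend on $(\omega,\epsilon)$. Its Jacobian cancels the factor $1/h(w^u)$ in (16). On bounded sets, the density of $(y,U)$ for one control is therefore

$$
n_0^{-1}\{\lambda_i+o(1)\}\,t(x_i)^u\{1-t(x_i)\}^{1-u},
\qquad
\lambda_i=\gamma_{N,\omega}\frac{1-e_*(x_i)}{e_*(x_i)}.
$$

For fixed arguments and large $n_0$, the windows around the $x_i$ are disjoint. The joint density of the matches is then the product of three factors: $n_0!/(n_0-n_1M)!$, the one-control densities, and the probability that no other control outranks an $M$th match. It converges pointwise to

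$$
\prod_{i=1}^{n_1}\Big[
\mathbf 1\{\|y_{i1}\|<\dots<\|y_{iM}\|\}\,\lambda_i^Me^{-\lambda_iv_d\|y_{iM}\|^d}
\prod_{k=1}^Mt(x_i)^{u_{ik}}\{1-t(x_i)\}^{1-u_{ik}}\Big]. \tag{17}
$$

This is a probability density, so Scheffé's lemma gives convergence in total variation. Replacing $\gamma_{N,\omega}$ by $\gamma_\infty$ changes the limit law by $o(1)$ in total variation as $N\to\infty$, uniformly in $\omega$. After this replacement, the law of the $y_{ik}$ given $x_i$ does not involve $\omega$, and the $y_{ik}$ are independent of the $U_{ik}$.

Now average over uniformly distributed $\omega$. For every $\omega$, the strips containing the treated units are independent and uniform. They are distinct with probability at least $1-n_1^2/N$. Distinct strips have independent shifts, and

$$
E_\omega\big[\mathbf 1\{x\text{ has type }l\}\,\rho(t_l)/\bar\rho\big]=\pi_l .
$$

Up to $o(1)$ in total variation, the $x_i$ are thus independent and uniform, and their types are independent draws from $\pi$, independent of the $x_i$.

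In this limiting law, consider the event that a matched set has sign $\zeta$ and a given pattern of $U$'s containing $k$ ones. Its probability is

$$
\sum_{l:\zeta_l=\zeta}\pi_l\,t_l^k(1-t_l)^{M-k}.
$$

By (13), this is the same for $\zeta=1$ and $\zeta=-1$. The parameter $\epsilon$ enters the data only through $\epsilon\zeta$, so the limiting law of the matched sample does not depend on $\epsilon$.

Consequently, the total variation distance between the two $\omega$-averaged laws has limit superior at most $\eta_N$ as $n_0\to\infty$, where $\eta_N\to0$. Every real $z$ satisfies $|z-q^M|+|z+q^M|\ge2q^M$. The risk averaged over $\omega$ and a uniform $\epsilon$ therefore has limit inferior at least $q^M(1-\eta_N)$.

Truncating the estimator to $[-1,1]$ cannot increase its risk on this family. The reverse Fatou lemma then gives
$$\sup_P\limsup_{n_0\to\infty}E_s|\widehat\tau-\tau|\ge q^M(1-\eta_N).$$
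Let $N\to\infty$. ∎

### A.4 Proof of Corollary 1

We have $q_h=0$ exactly when $h$ is proportional to $w$. In that case Step 1 proves consistency of (7). The argument uses only Lemma 1, (1) and $dP\propto W\,dP_s$. It therefore covers fitted scores and outcome-dependent inclusion probabilities.

For uniqueness of the coefficients, fix $v\in[a,b]$ and distinct $x_1,\dots,x_M\in[a,b]$. Let a covariate $U$ take the value $x_l$ with population probability $\pi_l$, independently of $(D,Z)$. Give treated units weight $v$ and controls weight $U$. Let $Y(1)=0$ and $Y(0)=\mathbf 1\{U=x_j\}$.

For $h(w)=w$, the matched weights are asymptotically independent draws from $\pi$. Consistency requires

$$
M\,E\big[c(v,W_1;W_2,\dots,W_M)\mathbf 1\{W_1=x_j\}\big]=v\,\pi_j\Big(\sum_l\pi_l\Big)^{M-1}.
$$

Both sides are homogeneous polynomials in $\pi$ that agree on the simplex. Comparing the coefficients of $\pi_1\cdots\pi_M$ gives $M!\,c=v\,(M-1)!$. Continuity extends $c=v/M$ to repeated weights. ∎

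### A.5 Proof of Theorem 2

Let $W_0$ be the treated weight in $\mathbf O^*$, and let $(W_k,Y_k)$ belong to its controls. Evaluate $c_{ij}$ at $(W_0,\dots,W_M)$. By Lemma 1, consistency is equivalent to

$$
E\sum_{k=1}^Mc_{0k}Y_k=E_s\{WY(0)\mid Z=1\}. \tag{18}
$$

**Sufficiency.** In the prognostic branch, $E(Y_k\mid D,W_0,\dots,W_M)=m(D)=\mu_0(X)$. The row condition then gives (18).

In the propensity branch of a prospective design, $P_s(Z=1\mid X)=e(X)$, so $X\perp Z\mid D$ in the sample. Given $D$, the weights $W_0,\dots,W_M$ are therefore independent and identically distributed. Put $\eta(D,W)=E_s\{\mu_0(X)\mid D,W\}$. Exchanging indices $0$ and $k$ in the $k$th term gives

$$
E\sum_kc_{0k}\,\eta(D,W_k)=E\Big\{\eta(D,W_0)\sum_kc_{k0}\Big\}.
$$

The column condition now gives (18).

**Necessity.** Fix distinct $x_0,\dots,x_M\in[a,b]$. Let $X=(V,W)$ and $D=V$, with $V$ uniform on $[0,1]^d$ and independent of $(W,Z)$, and let $Y(1)=0$. We specify the sample law. Tilting it by $W$ gives a population with a prospective design.

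For (i), let $W$ have strictly positive probabilities $\pi'$ on $\{x_0,\dots,x_M\}$ among treated units, and $\pi$ among controls. Let $Y(0)$ be the last coordinate of $V$. Equation (18) becomes

$$
M\,E\,c(W_0,W_1;W_2,\dots,W_M)=\Big(\sum_i\pi_i'x_i\Big)\Big(\sum_l\pi_l\Big)^M .
$$

Comparing the coefficients of $\pi'_i\prod_{l\ne i}\pi_l$ gives $M!\sum_jc_{ij}(x)=M!\,x_i$.

For (ii), let $W$ have law $\pi$ in both arms and let $Y(0)=\mathbf 1\{W=x_j\}$. Equation (18) becomes

$$
M\,E\big[c(W_0,W_1;W_2,\dots,W_M)\mathbf 1\{W_1=x_j\}\big]=x_j\pi_j\Big(\sum_l\pi_l\Big)^M .
$$

Comparing the coefficients of $\pi_0\cdots\pi_M$ gives $M!\sum_ic_{ij}(x)=M!\,x_j$. Continuity extends both identities to all $x$.

**Existence.** If $M=1$, the two conditions require both $c_{01}=x_0$ and $c_{01}=x_1$, which is impossible when $x_0\ne x_1$.

For $M\ge2$, put $S=\sum_ix_i$. Rule (8) gives

$$
c_{ij}=\frac{x_i+x_j}{M-1}-\frac S{M(M-1)}\qquad(i\ne j).
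$$

This matrix is symmetric and has row sums $x_i$, which proves (iii).

If the coefficients are nonnegative, take $x=(b,a,\dots,a)$. Each $c_{0j}$ is at most its column sum $a$. Hence $b=\sum_jc_{0j}\le Ma$.

Conversely, if $b\le Ma$, then every $x_i\le S/2$. As in systematic sampling [18], arrange consecutive arcs $I_i$ of lengths $x_i$ on a circle of circumference $S$. Let $c_{ij}$ be the length of $I_i\cap(I_j+S/2)$. This matrix is nonnegative and symmetric, with zero diagonal and row sums $x_i$. Averaging over all orders of the arcs gives a continuous rule with the required symmetry. This proves (iv). ∎

### A.6 Proof of Theorem 3

Put $\Lambda(x,y)=\operatorname{vol}\{B(x,\|y-x\|)\cap\mathcal D\}$. Call $\Lambda(x,D_j)/W_j$ the *priority* of control $j$ at $x$, with smaller values preferred.

We first use these priorities in place of (9). Let $\widehat Y(x)$ be the mean outcome of the first $M$ controls, or zero if there are fewer than $M$. Define

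$$
S_n=\sum_iZ_iW_i\{Y_i-\widehat Y(D_i)-\tau\}.
$$

Also put $g(x)\,dx=E_s(ZW;D\in dx)$ and $\lambda(x)=\int w\,p(x,w)\,\nu(dw)$. Then $g$ is bounded and $g/\lambda=o$.

**Step 1: localization.** By convexity,
$$c_0\|y-x\|^d\le\Lambda(x,y)\le v_d\|y-x\|^d\qquad(x,y\in\mathcal D).$$
For $u\le\operatorname{vol}\mathcal D$, the set $\{y\in\mathcal D:\Lambda(x,y)\le u\}$ has volume exactly $u$.

Let $R_k(x)$ be the $k$th smallest priority, equal to infinity if there are too few controls. A binomial tail bound gives

$$
P_s\{R_k(x)>s\}\le Ce^{-c_0ns},\qquad k\le M+1,\quad 0\le s\le\operatorname{vol}(\mathcal D)/a. \tag{19}
$$

This holds uniformly in $x$, and also when up to three units are omitted.

Set $r_n=C_1(\log n/n)^{1/d}$ with $C_1$ large. With probability $1-O(n^{-5})$, every match lies within $r_n$ of its treated unit. The same holds for ranking (9) with probability tending to one, because the convexity bounds also hold for $\widehat{\mathcal D}$ once its volume exceeds half that of $\mathcal D$.

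**Step 2: replacing the support by the convex hull.** The convex hull of $n$ uniform points in a convex body misses expected volume $O(n^{-2/(d+1)})$ [19]; for $d=1$ this is elementary. The score density is bounded below, so the sample contains a binomial number of uniform points. Hence the expected missed volume is $O(n^{-2/3})$.

Suppose controls $j$ and $k$ lie within $r_n$ of treated unit $i$, and the two rankings order them differently. Let $\widehat{\mathcal D}^{-ijk}$ be the hull of the remaining scores. The priorities of $j$ and $k$ must differ by at most

$$
a^{-1}\operatorname{vol}\big\{(\mathcal D\setminus\widehat{\mathcal D}^{-ijk})\cap B(D_i,r_n)\big\}.
$$

Priorities have bounded densities. Integrate successively over units $k$, $j$ and $i$. The expected number of such triples is at most

$$
Cn^3r_n^{2d}n^{-2/3}=O(n^{1/3}\log^2n).
$$

Using ranking (9) therefore changes $S_n$ by $o_p(\sqrt n)$.

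**Step 3: bias.** We use the cancellation of first-order terms over a ball, as in [1,20]. Define

$$
H_x(s)=E_s\big[(1-Z)\{Y-m(x)\}\mathbf 1\{\Lambda(x,D)\le sW\}\big].
$$

A control is selected when its priority is below the $M$th smallest among the others. For a treated unit at $x$, it follows that

$$
E_s\{\widehat Y(x)-m(x)\}=\frac{n-1}{M}\,E_sH_x\{R_M(x)\}+O(e^{-c_0n}), \tag{20}
$$

where $R_M(x)$ is computed from $n-2$ units.

Put $k_x(y,w)=\tilde p(y,w)-m(x)p(y,w)$. By (14), $\int w\,k_x(x,w)\,\nu(dw)=0$. For $s\le\operatorname{vol}(\mathcal D)/b$, the volume identity in Step 1 gives

$$
H_x(s)=\int\!\!\int_{\{y\in\mathcal D:\,\Lambda(x,y)\le sw\}}\{k_x(y,w)-k_x(x,w)\}\,dy\,\nu(dw).
$$

Thus $|H_x(s)|\le Cs^{1+1/d}$. This bound extends to all $s$ because $H_x$ is bounded.

By Rademacher's theorem and Fubini's theorem, for almost every $x$ both $p(\cdot,w)$ and $\tilde p(\cdot,w)$ are differentiable at $x$ for $\nu$-almost every $w$. For such an interior $x$ and small $s$, the inner region is a ball centered at $x$. The linear term integrates to zero, and dominated convergence gives $H_x(s)/s^{1+1/d}\to0$ as $s\downarrow0$.

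By (19), $n^{1/d}$ times (20) is therefore bounded and tends to zero for almost every $x$. Equation (1) gives $E_s[ZW\{Y-m(D)-\tau\}]=0$. Integrating (20) against $g$ shows that $n^{1/d-1}E_sS_n\to0$. Since $d\le2$, we obtain $E_sS_n/\sqrt n\to0$.

**Step 4: normal approximation.** Conditioning on everything except the treated outcomes and using Assumption 3(d) gives $\operatorname{Var}S_n\ge c_0n$.

Let $S_n^\circ$ be the version in which only controls within $r_n$ are eligible. By Step 1, $E_s(S_n-S_n^\circ)^2\to0$.

Join two units when their scores are within $2r_n$. If units $i$ and $j$ are nonadjacent before and after replacing either or both, the mixed difference of $S_n^\circ$ in those two coordinates is zero. This graph is therefore a symmetric interaction rule in the sense of Chatterjee [21].

Theorem 2.5 of [21] bounds the Wasserstein distance between the standardized $S_n^\circ$ and $N(0,1)$ by

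$$
\frac{C\sqrt n}{\operatorname{Var}S_n^\circ}\big(E\max_j|\Delta_j|^8\big)^{1/4}(E\delta^4)^{1/4}
+\frac{\sum_jE|\Delta_j|^3}{2(\operatorname{Var}S_n^\circ)^{3/2}} .
$$

Here $\Delta_j$ is the change caused by replacing unit $j$ with an independent copy. The variable $\delta$ is one plus the degree of a given vertex in the same graph on $n+4$ units.

Both $|\Delta_j|$ and $\delta$ are bounded by a constant times one plus the number of units in at most two balls of radius $2r_n$. These counts are binomial with means $O(\log n)$. All the moments in the bound thus grow at most as powers of $\log n$, and the bound tends to zero.

Together with Steps 2 and 3, this proves asymptotic normality with
$$s_n^2=\frac{\operatorname{Var}S_n}{n\{E_s(ZW)\}^2}.$$

**Step 5: the variance bound.** The Efron–Stein inequality [22] gives
$$\operatorname{Var}(S_n)/n\le E_s(S_n-S_{n-1})^2.$$
Events with too few controls contribute an exponentially small amount. At almost every interior point $x$, the Poisson limit (12) applies. The first $M+1$ matched outcomes are asymptotically independent, with mean $m(x)$ and variance $\sigma^2(x)$.

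If unit $n$ is treated, its contribution converges to

$$
E_s\big[ZW^2\{(Y-m(D)-\tau)^2+\sigma^2(D)/M\}\big]. \tag{21}
$$

If unit $n$ is a control, then $S_n-S_{n-1}=-M^{-1}\sum_{i<n}Z_iW_i\,\xi(D_i)$, where

$$
\xi(x)=\mathbf 1\{\Lambda(x,D_n)/W_n<R_M(x)\}\{Y_n-Y^\dagger(x)\}.
$$

Here $R_M(x)$ and $Y^\dagger(x)$ are the priority and outcome of the $M$th control among the first $n-1$ units.

Expand the square. By exchangeability, the diagonal terms contribute, up to a vanishing error,

$$
M^{-2}E_s\Big[Z_1W_1^2\sum_{k\le M}(Y_{j_k}-Y_{j_{M+1}})^2\Big]\longrightarrow\frac2ME_s\{ZW^2\sigma^2(D)\}. \tag{22}
$$

The off-diagonal terms contribute at most
$$M^{-2}E_s\Big[(1-Z_n)\Big\{n\int g(x)\xi(x)\,dx\Big\}^2\Big],$$
with $\xi$ now computed from $n-3$ other units.

Condition on $(D_n,W_n,Y_n)=(y,w,Y_n)$. Apply Minkowski's integral inequality and substitute $x=y+n^{-1/d}u$. By (19), the resulting integrand is at most $Ce^{-c_0\|u\|^d}$. The Poisson limit around $y$ gives

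$$
E_s\,\xi(y+n^{-1/d}u)^2\longrightarrow
\Pr\{\Gamma_M>\lambda(y)v_d\|u\|^d/w\}\,\big[\{Y_n-m(y)\}^2+\sigma^2(y)\big],
$$

where $\Gamma_M$ has the Gamma$(M,1)$ law. For almost every $y$, the conditional $L^2$ norm of $n\int g\xi$ therefore has limit superior at most

$$
w\,o(y)\,I_M\,\big[\{Y_n-m(y)\}^2+\sigma^2(y)\big]^{1/2},
\qquad
I_M=\int_0^\infty\Pr(\Gamma_M>s)^{1/2}\,ds .
$$

By the Cauchy–Schwarz inequality and $(1-\tfrac1{2M})^M\ge\tfrac12$,

$$
I_M^2\le\int_0^\infty e^{-s/(2M)}ds\int_0^\infty e^{s/(2M)}\Pr(\Gamma_M>s)\,ds
=4M^2\Big\{\Big(1-\frac1{2M}\Big)^{-M}-1\Big\}\le4M^2 .
$$

The conditional norms are uniformly bounded, so we may integrate over unit $n$. This bounds the off-diagonal contribution by the second line of (10). Adding (21) and (22) completes the proof. ∎

### A.7 Proof of Corollary 2

By Lemma 1, the limiting error of (11) is the average of the errors in the two directions, with weights $P(Z=1)$ and $P(Z=0)$. Using the imputation from Step 1 of Appendix A.3 in both directions gives an error of at most $q_h^M$.

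For the lower bound, use the family from Step 2 of Appendix A.3, with the score $V$ in both directions. Since $Y(1)=0$, the error in imputing $Y(1)$ does not depend on $\epsilon$. By Step 3 of that proof, the total errors for the two signs differ by at least $2q_h^M\min e_*$ in the limit as $N\to\infty$. Let $\min e_*$ tend to one.

The sufficiency statements of Theorem 2 apply separately in each direction. Its necessity examples have $Y(1)=0$, so a coefficient rule makes no error in imputing $Y(1)$. The same conditions are therefore necessary. ∎
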